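\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{How Often Does Biproportional Apportionment Violate the Fair Share?\\ Sharp Rates for Smoothed Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biproportional method allocates seats to the cells of an $n\times d$ table of votes, and the usual benchmark for its output is the \emph{fair share}, or matrix scaling. Mathieu and Verdugo showed that, for every rounding rule, there are instances where a fraction of the cells bounded away from zero receives neither the floor nor the ceiling of its fair share. We study this fraction when arbitrary positive votes are perturbed by smooth random noise.

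For the stationary rule with threshold $q$ we show that the expected fraction is
\[
O\Big(\sqrt{|q-1/2|}+1/\sqrt{\min\{n,d\}}\Big),
\]
plus an explicit term that is small when most cells deserve many seats relative to the inverse noise level. The bound holds at finite house sizes. The party marginals may be any function of the party vote totals, as long as all marginals are positive (slightly more is needed for Adams rounding). Both displayed terms are optimal once $\min\{n,d\}$ exceeds an absolute constant. Hence Webster rounding is the only stationary rule that guarantees a vanishing fraction of violations in such elections. For the parity mechanism with two types and large $n$, the optimal rate is $|q-1/2|+1/\sqrt n$. The main tool is an inequality, valid for arbitrary conductances, on the number of edges in which the electrical flow of independent errors is large.
\end{abstract}

\section{Introduction}

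How often does a proportional electoral system miss a proportional share by a whole seat? With a single list of parties, this question has shaped the choice of a method. Every divisor method can violate the quota, but Webster's method does so rarely, and this is one of the main reasons why Balinski and Young recommend it \cite{BY}.

We ask the same question when seats are allocated along two dimensions, such as parties and districts, or parties and genders. The standard method is the biproportional method of Balinski and Demange \cite{BD1,BD2}, and the role of the quota is played by the fair share. Mathieu and Verdugo \cite{MV} proposed to measure the fraction of the table in which the solution is not a rounding of the fair share. They showed that it can be bounded away from zero for every rounding rule, already with two columns. Their instances are tuned to the rounding rule and contain cells that deserve less than one seat. It remains to understand whether frequent violations are typical of the method, and whether the rounding rule makes a difference.

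\subsection{The Rate of Fair Share Violations}

We work in the spirit of smoothed analysis \cite{ST}. The table has $n$ rows and $d$ columns, and we write $k=\min\{n,d\}$. The logarithms of the votes have an arbitrary joint density whose partial derivatives have $L^1$ norm at most $\kappa$. For example, an adversary may choose the votes, after which independent Gaussian noise of standard deviation $1/\kappa$ is added to their logarithms. The column marginals are fixed. The row marginals are any function of the row vote totals, which covers the two levels of proportionality in \cite{MV}. We assume that all marginals are positive, and slightly more for Adams rounding.

Consider the rule that rounds up when the fractional part exceeds $q$. Let $\Lambda$ be the fraction of cells that violate the fair share, and let $\rho_s$ be the expected fraction of cells whose fair share is below $s$. Our main result, Theorem~\ref{thm:upper}, states that for every $s\ge1$,
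\begin{equation}\label{eq:main}
\EE\,\Lambda\le C\left(\frac1{\sqrt k}+\sqrt{|q-1/2|}+\sqrt{\rho_s+\frac{1+\kappa}{s}}\right),
\end{equation}
where $C$ is an absolute constant. No limit in the house size is taken. For Webster rounding ($q=1/2$), a fixed noise level and large $k$, the number of seats per cell needed to make $\EE\,\Lambda$ small does not grow with the table.

In Theorem~\ref{thm:lower} we show that the first two terms of \eqref{eq:main} are optimal when $k$ exceeds an absolute constant. In particular, Jefferson rounding and Adams rounding can violate the fair share in a constant fraction of the cells, in spite of the noise and however large the house is. We do not claim that the third term is optimal. These results are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{The Biproportional Parity Mechanism}

The bound \eqref{eq:main} says nothing for two columns, which is the case of the parity mechanism in \cite{MV}. In Section~\ref{sec:two} we prove, in the same model, that
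\[
\EE\,\Lambda\le C\left(\frac1{\sqrt n}+|q-1/2|+\rho_s+\frac{1+\kappa}{s}\right)\qquad\text{when } d=2.
\]
Again the first two terms are optimal for large $n$, even if both types receive the same number of seats.

\subsection{Routing Random Rounding Errors}

Rounding the cells one by one disturbs the marginals. The biproportional method repairs them, to first order, by an electrical flow in a network whose conductances are the seat counts. A cell violates the fair share only if it carries a large current. Since the adversary controls the conductances, it can gather many errors and send them along long, narrow paths.

In Theorem~\ref{thm:network} we show that, for all conductances, independent bounded errors of mean zero produce a current of constant size on an expected $O(1/\sqrt k)$ fraction of the edges. Using only that electrical flows are acyclic gives $O(k^{-1/4})$. To obtain the right exponent, with no logarithmic loss, we spread the error of each vertex over neighborhoods of every size by means of divisible sandpiles. We then use acyclicity inside each neighborhood and combine the scales by a Hardy-type inequality. This is done in Section~\ref{sec:network}.

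\subsection{Literature Overview}

The books by Balinski and Young \cite{BY} and Pukelsheim \cite{Puk} treat divisor methods in depth. In one dimension, seat biases for random votes were computed by Schuster et al.\ \cite{SPDD}. Janson \cite{Jan} found the limit distribution of the seat excess for large houses and applied it to the probability of violating the quota. Wunder and Cutrone \cite{WC} recently studied that probability when seats are guaranteed. In two dimensions, the closest results are the worst-case constructions in \cite{MV} and the empirical study by Maier et al.\ \cite{MZZ}. The interaction between the two levels of proportionality was proposed as a research direction by Demange \cite{Dem}.

Several of our ingredients have earlier sources. Lemma~\ref{lem:acyclic} is a bipartite form of the bound of Karger and Levine \cite{KL} on the size of an acyclic flow in a simple graph. The divisible sandpile is due to Levine and Peres \cite{LP}. Conditioning on a tree of tight cells extends Janson's conditioning on the party that receives the last seat. It also parallels the decomposition of a Voronoi polytope by spanning trees used by de Jong and Shokrieh \cite{dJS}.

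Theorem~\ref{thm:network} is related to the localization of electrical flows, introduced by Schild, Rao and Srivastava \cite{SRS} and made tight by Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. Those results control the transfer currents in a norm adapted to the conductances. Our errors have the same size on every edge, and we count every edge equally. The quantity that we bound is a variant of the squared electrical-flow centrality of Black et al.\ \cite{BLNW}.

\section{Preliminaries}

Let $n,d\ge2$. The set of cells is $E=[n]\times[d]$, and we write $N=nd$ and $k=\min\{n,d\}$. Products, quotients, logarithms and norms of matrices are entrywise, and $\one$ is the all-ones matrix. The constants in the $O$, $\Omega$ and $\Theta$ notation are absolute.

\subsection{Biproportional Solutions and the Fair Share}

For $q\in[0,1]$, the \emph{stationary signpost sequence} with threshold $q$ is given by $\delta(0)=0$ and $\delta(\ell)=\ell-1+q$ for $\ell\ge1$. The values $q=0,1/2,1$ give the roundings of Adams, Webster and Jefferson. We write $\beta=|q-1/2|$.

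An instance consists of a strictly positive real matrix $P$ of votes, and integer marginals $J\in\ZZ^n$ and $\phi\in\ZZ^d$ that both sum to the house size $h$. The marginals are \emph{admissible} if they are positive and, when $q=0$, they also satisfy $J_i>d$ and $\phi_j>n$ for all $i$ and $j$. A \emph{scaling} of $P$ is a matrix $(P_{ij}\lambda_i\mu_j)$ with positive multipliers $\lambda$ and $\mu$.

The \emph{fair share} $F$ is the unique scaling of $P$ with marginals $J$ and $\phi$. It depends continuously on $P$ and on the marginals, also when these are positive reals \cite{Idel}. A \emph{biproportional solution} is a non-negative integer matrix $x$ with marginals $J$ and $\phi$ such that some scaling $G$ of $P$ satisfies
\begin{equation}\label{eq:round}
\delta(x_e)\le G_e\le\delta(x_e+1)\quad\text{for every } e\in E.
\end{equation}
We call $G$ a \emph{certificate} for $x$. It satisfies $\|G-x\|_\infty\le1/2+\beta$. As in \cite[Section 5]{MV}, the supply of candidates is not a constraint.

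A solution exists for all admissible marginals \cite{BD1,BD2}. The solutions minimize a cost of the form $c(x)-\langle x,\log P\rangle$, where $c$ does not depend on $P$ \cite{GP,RZ}. Hence the solution is unique unless $\log P$ lies in one of finitely many hyperplanes.

A cell $e$ \emph{violates the fair share} if $x_e\notin\{\lfloor F_e\rfloor,\lceil F_e\rceil\}$, or equivalently if $|x_e-F_e|\ge1$. We denote by $\Lambda$ the fraction of such cells. When $d=2$, this is also the fraction of rows with a violation.

\subsection{Smooth Elections}

\begin{definition}
A \emph{$\kappa$-smooth election} is a random instance with fixed $h$ and $\phi$ such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item The matrix $\theta=\log P$ has a continuously differentiable density $p$ on $\RR^E$, and $\int|\partial_ep|\le\kappa$ for every $e\in E$.
\item The vector $J$ is a measurable function of the vector $Q$ of party totals $Q_i=\sum_jP_{ij}$.
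\item The marginals are almost surely admissible.
\end{enumerate}
For $s\ge1$, we let $\rho_s=\frac1N\sum_{e}\Pr(F_e<s)$.
\end{definition}

The votes need not be independent. Condition (b) allows fixed marginals, as well as marginals computed by a divisor method. The solution $x$ is almost surely unique. We use smoothness only through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:coupling}
Let $Y$ have a continuously differentiable density $\varrho$ on $(-\frac12,\frac12)^r$. There is a vector $U$, given by an explicit measurable function of $Y$ and $\varrho$, that is uniform on this cube and satisfies $\EE\|U-Y\|_1\le\sum_{i=1}^r\int|\partial_i\varrho|$.
\end{lemma}

\subsection{Potential Flows}

We view $E$ as the edge set of the complete bipartite graph whose vertex set $V$ consists of the rows and the columns. A matrix $f$ is a flow from rows to columns. Its divergence is $\dv f(i)=\sum_jf_{ij}$ at a row $i$, and $\dv f(j)=-\sum_if_{ij}$ at a column $j$. Its \emph{supply} is $S(f)=\frac12\|\dv f\|_1\le\|f\|_1$. For $\psi\in\RR^V$, let $(\nabla\psi)_{ij}=\psi(i)-\psi(j)$.

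Let $w$ be a non-negative matrix of \emph{conductances} whose support connects $V$. A \emph{potential flow} is a flow of the form $w\nabla\psi$. Every vector in $\RR^V$ with sum zero is the divergence of exactly one potential flow. For a matrix $a$, let $\calE_wa$ be the potential flow with the same divergence as $a$, and let
\[
\Pi_wa=a-\calE_wa .
\]
The linear map $\Pi_w$ vanishes on potential flows and fixes the matrices with zero marginals. It depends continuously on $w$, and it does not change when $w$ is multiplied by a positive constant.

The \emph{mass} $m(v)$ of a vertex is its degree in the complete bipartite graph, that is, $d$ for a row and $n$ for a column. Thus $m(v)\ge k$ and $m(V)=2N$.

\begin{lemma}\label{lem:acyclic}
Let $f$ be a potential flow with supply at most $S>0$. Then $\|f\|_\infty\le S$. For every $X\subseteq V$ and $t>0$, the number of edges $e$ with both ends in $X$ and $|f_e|\ge t$ is at most
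\[
m(X)\sqrt{\frac{2S}{Nt}}+\frac St .
\]
\end{lemma}

\begin{proof}
Sort $V$ by non-increasing potential. Every edge that leaves a prefix of this order carries its flow outwards, and the total is at most $S$. This proves the first claim. It also shows that each prefix cut contains at most $S/t$ edges with $|f_e|\ge t$.

Fix $\mu>0$. Group the vertices of $X$ according to the integer part of $m'(v)/\mu$, where $m'(v)$ is the mass of the vertices of $X$ that precede $v$. Split the last vertex off each group. We obtain consecutive pieces, separated by at most $2m(X)/\mu+1$ prefix cuts, and each piece is a single vertex or has mass less than $\mu$.

A piece with $a$ rows and $b$ columns contains $ab\le(da+nb)^2/(4N)$ edges. So at most $\mu\,m(X)/(4N)$ edges lie inside pieces, and the count is at most
\[
\frac{\mu\,m(X)}{4N}+\Big(\frac{2m(X)}\mu+1\Big)\frac St .
\]
The lemma follows by taking $\mu=\sqrt{8NS/t}$.
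\end{proof}

\section{The Electrical Flow of Independent Errors}\label{sec:network}

Fix positive conductances $w$. For an edge $e$, let $\sigma_e$ be the Euclidean norm of the linear functional $a\mapsto(\calE_wa)_e$. If $U$ is uniform on $[-\frac12,\frac12]^E$, then $(\calE_wU)_e$ has mean zero and variance $\sigma_e^2/12$.

\begin{theorem}\label{thm:network}
For all positive conductances and every $\varepsilon>0$,
\[
|\{e:\sigma_e\ge\varepsilon\}|=O\left(\frac{N^{3/4}}{\sqrt\varepsilon}+\frac N{\varepsilon\sqrt k}\right).
\]
In particular, $\sum_e\min\{1,\sigma_e^2\}=O(N/\sqrt k)$.
\end{theorem}

We need two lemmas. The first one constructs the divisible sandpile \cite{LP}, which spreads one unit from a vertex $z$ over a mass $M$. We write $\one_z$ for the indicator vector of $z$.

\begin{lemma}\label{lem:sandpile}
For every $z\in V$ and $0<M\le2N$, there are a probability vector $\nu\le m/M$ on $V$ and a potential flow $f^{z,M}$ with divergence $\one_z-\nu$ such that
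\begin{equation}\label{eq:sandcount}
|\{e:|f^{z,M}_e|\ge t\}|\le M\sqrt{\frac2{Nt}}+\frac2t\quad\text{for every } t>0.
\end{equation}
Furthermore, $f^{z,M}=0$ when $M\le k$.
\end{lemma}

\begin{proof}
For $u\in\RR^V$, let $\nu_u=\one_z-\dv(w\nabla u)$. Consider the vectors $u\ge0$ with $\nu_u\le m/M$. There is at least one, since we can solve $\nu_u=m/(2N)$ and add a constant to $u$. Choose one that minimizes $\sum_vu(v)$, and set $\nu=\nu_u$ and $f^{z,M}=w\nabla u$. When $M\le k$, the minimizer is $u=0$.

Decreasing $u(v)$ increases $\nu_u(v)$ and does not increase any other entry of $\nu_u$. By minimality, $\nu=m/M$ on $X=\{v:u(v)>0\}$. At a vertex outside $X$ the divergence is non-positive, so $\nu$ is non-negative there as well. The entries of $\nu$ sum to one. Hence $\nu$ is a probability vector, $m(X)\le M$, and the flow has supply at most one.

Edges with no end in $X$ carry no flow. Edges with exactly one end in $X$ carry their flow out of $X$, with a total of at most one, so at most $1/t$ of them are counted in \eqref{eq:sandcount}. Lemma~\ref{lem:acyclic} bounds the number of the remaining edges.
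\end{proof}

For $M=2N$ we necessarily have $\nu=m/(2N)$. For $M>2N$ we set $f^{z,M}=f^{z,2N}$, and \eqref{eq:sandcount} remains true. Define
\[
\Delta_e(M)=\min\Big\{t\ge0:\ m\big(\{z:|f^{z,M}_e|>t\}\big)\le M/16\Big\}.
\]
This is the largest current through $e$ at scale $M$ after discarding sources of total mass at most $M/16$. It vanishes when $M\le k$ and when $M\ge32N$. Let $\mathcal M$ be the set of powers of two in the interval $(k,32N)$. The second lemma shows that the discarded sources are accounted for by the other scales.

\begin{lemma}\label{lem:hardy}
For every edge $e$ we have $\sigma_e^2\le2\sum_{M\in\mathcal M}M\Delta_e(M)^2$.
\end{lemma}

\begin{proof}
Let $y(z)=f_e^{z,2N}$. By linearity, a potential flow $f$ satisfies $f_e=\sum_zy(z)\dv f(z)$. Therefore $(\calE_wa)_e=\sum_{ij}a_{ij}(y(i)-y(j))$, and
\[
\sigma_e^2=\sum_{ij}(y(i)-y(j))^2\le2\sum_zm(z)y(z)^2=2\int_0^\infty y^*(t)^2\,dt,
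\]
where $y^*(t)=\min\{\lambda\ge0:m(\{z:|y(z)|>\lambda\})\le t\}$ is the decreasing rearrangement of $|y|$.

Let $A(M)=\frac1M\int_0^My^*(t)\,dt$. For $M\le2N$ we have $f_e^{z,M}=y(z)-\sum_v\nu(v)y(v)$. Among the probability vectors $\nu\le m/M$, the largest value of $\sum_v\nu(v)|y(v)|$ is $A(M)$. Hence
\[
|y(z)|\le|f_e^{z,M}|+A(M)\quad\text{for every } z\in V.
\]
This also holds for $M>2N$, where $y(z)=f_e^{z,M}$. By the definition of $\Delta_e(M)$, it follows that
\begin{equation}\label{eq:rec}
y^*(M/16)\le\Delta_e(M)+A(M)\quad\text{for every } M>0.
\end{equation}

For $\ell\in\ZZ$, let $b_\ell=2^{\ell/2}y^*(2^\ell)$. This sequence is square summable, since $y^*$ is bounded and has bounded support. As $y^*$ is non-increasing, we have $\int(y^*)^2\le\|b\|_2^2$ and $A(2^\ell)\le\sum_{i\ge1}2^{-i}y^*(2^{\ell-i})$. Taking $M=2^\ell$ in \eqref{eq:rec} and multiplying by $2^{\ell/2}$, we get
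\[
4b_{\ell-4}\le2^{\ell/2}\Delta_e(2^\ell)+\sum_{i\ge1}2^{-i/2}b_{\ell-i}.
\]
Since $\sum_{i\ge1}2^{-i/2}<3$, the triangle inequality in $\ell^2(\ZZ)$ gives
\[
4\|b\|_2\le\Big(\sum_{M\in\mathcal M}M\Delta_e(M)^2\Big)^{1/2}+3\|b\|_2 ,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
If $\Delta_e(M)>t$, then the vertices $z$ with $|f_e^{z,M}|>t$ have mass more than $M/16$. Summing \eqref{eq:sandcount} over $z$ with weights $m(z)$, we obtain
\begin{equation}\label{eq:deltacount}
|\{e:\Delta_e(M)>t\}|\le\frac{32N}M\Big(M\sqrt{\frac2{Nt}}+\frac2t\Big)=O\Big(\sqrt{\frac Nt}+\frac N{Mt}\Big).
\end{equation}
Let $c_M=(k/M)^{1/4}+(M/N)^{1/4}$. There is an absolute constant $C_0$ with $\sum_{M\in\mathcal M}c_M^2\le C_0$. Let $t_M=\varepsilon c_M/\sqrt{3C_0M}$. By Lemma~\ref{lem:hardy}, an edge with $\sigma_e\ge\varepsilon$ has $\Delta_e(M)>t_M$ for some $M\in\mathcal M$.

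We now sum \eqref{eq:deltacount} over $M$, using $c_M\ge(M/N)^{1/4}$ in the first term and $c_M\ge(k/M)^{1/4}$ in the second. The number of edges with $\sigma_e\ge\varepsilon$ is
\[
O\Big(\frac{N^{5/8}}{\sqrt\varepsilon}\sum_{M\in\mathcal M}M^{1/8}+\frac N{\varepsilon k^{1/4}}\sum_{M\in\mathcal M}M^{-1/4}\Big)=O\Big(\frac{N^{3/4}}{\sqrt\varepsilon}+\frac N{\varepsilon\sqrt k}\Big).
\]
The last claim follows from the identity $\sum_e\min\{1,\sigma_e^2\}=\int_0^12\varepsilon\,|\{e:\sigma_e\ge\varepsilon\}|\,d\varepsilon$ and the inequality $N^{3/4}\le N/\sqrt k$.
\end{proof}

\section{The Fair Share in Smooth Elections}\label{sec:upper}

The following is our main result.

\begin{theorem}\label{thm:upper}
For every $q\in[0,1]$, every $\kappa$-smooth election and every $s\ge1$,
\[
\EE\,\Lambda=O\left(\frac1{\sqrt k}+\sqrt\beta+\sqrt{\rho_s+\frac{1+\kappa}s}\right).
\]
\end{theorem}

There are two obstacles to applying Theorem~\ref{thm:network}. The rounding errors $G-x$ are dependent, because the multipliers and the row marginals are computed from the votes. Moreover, the fair share is not a linear function of these errors. We deal with them in turn. We say that a cell is \emph{small} if $x_e<s/2$, and we let $K_s$ be the number of small cells.

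\subsection{The Rounding Errors Are Nearly Independent}

\begin{lemma}\label{lem:errors}
Consider a $\kappa$-smooth election, $q\in[0,1]$ and $s\ge4$. On an extension of the probability space there are a certificate $G$, a random variable $\calD$, and a matrix $U$ that is uniform on $[-\frac12,\frac12]^E$ and independent of $\calD$, such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item The variable $\calD$ determines $x$, and it determines $G_e$ for every small cell $e$.
\item $\EE\,\|G-x-(q-\tfrac12)\one-U\|_1=O\big(n+d+\EE K_s+N(1+\kappa)/s\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A canonical certificate.} Let $\eta_e^-=\log\delta(x_e)$, which may be $-\infty$, and let $\eta^+_e=\log\delta(x_e+1)$. Write a scaling as $G=\exp(\eta)$ with $\eta=\theta-\nabla\psi$. For $e=(i,j)$, condition \eqref{eq:round} becomes
\[
\psi(j)\le\psi(i)+\eta^+_e-\theta_e\qquad\text{and}\qquad\psi(i)\le\psi(j)+\theta_e-\eta^-_e .
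\]
Consider the directed graph on $V$ with an arc from $i$ to $j$ of length $\eta_e^+-\theta_e$, and an arc from $j$ to $i$ of length $\theta_e-\eta_e^-$ whenever this is finite. It has no negative cycle, because a certificate exists. By admissibility, every row and every column has a cell with $\delta(x_e)>0$. So every vertex can be reached from a fixed column $j_0$.

Let $\psi$ be the distance from $j_0$, and let $G$ be the corresponding certificate. Almost surely, distinct simple paths with the same ends have distinct lengths. Then the shortest paths form a unique spanning tree $T$, directed away from $j_0$. On each edge $e$ of $T$, the value $\eta_e$ equals $\eta_e^+$ or $\eta_e^-$, according to the direction of the arc.

\textbf{A product structure.} Fix a possible value of $(x,T)$. Every $\theta\in\RR^E$ can be written uniquely as $\eta+\nabla\psi$, where $\psi(j_0)=0$ and $\eta$ takes the prescribed values on $T$. This is an affine change of variables. Next we replace each row potential $\psi(i)$ by
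\[
\log Q_i=\psi(i)+\log\sum_j\exp(\eta_{ij}-\psi(j)).
\]
The resulting coordinates are $(\eta_e)_{e\notin T}$, the column potentials other than $\psi(j_0)$, and $\log Q$. The Jacobian of this change of variables is constant.

Up to a null set, the outcome is $(x,T)$ exactly when $\eta_e^-<\eta_e<\eta_e^+$ for every $e\notin T$ and $J(Q)$ is the vector of row sums of $x$. These conditions are clearly necessary. Conversely, they make $x$ a solution and $\psi$ a feasible potential that is tight on $T$, so that $T$ is a tree of shortest paths. Thus the event is a product set in the new coordinates.

Call a cell \emph{free} if it is not small and not in $T$. Let $\calD$ consist of $x$, $T$, $Q$, the column potentials, and $\eta_e$ for all cells that are not free. This gives (a). For a free cell, define $Y_e\in(-\frac12,\frac12)$ by
\[
\eta_e=\eta_e^-+(\eta_e^+-\eta_e^-)(Y_e+\tfrac12).
\]
Here $\eta_e^+-\eta_e^-\le1/(x_e-1)\le4/s$. As $Y_e$ goes from $-\frac12$ to $\frac12$, the error $G_e-x_e$ goes from $q-1$ to $q$, and its derivative changes by a factor $1+O(1/s)$. Therefore
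\begin{equation}\label{eq:GY}
G_e-x_e=Y_e+q-\tfrac12+O(1/s).
\end{equation}

\textbf{Coupling.} Given $\calD$, the vector $Y$ has a density $\varrho$ on the whole cube, proportional to $p(\theta)$. In the new coordinates, the derivative of $p$ with respect to $\eta_{ij}$ is
\[
D_{ij}p=\partial_{ij}p-\frac{P_{ij}}{Q_i}\sum_{j'}\partial_{ij'}p .
\]
This expression does not depend on $(x,T)$. Since $\sum_jP_{ij}=Q_i$, we have $\sum_e|D_ep|\le2\sum_e|\partial_ep|$. The events for different values of $(x,T)$ are disjoint, so
\[
\EE\sum_{e\text{ free}}\int|\partial_e\varrho|\le\frac4s\sum_{e\in E}\int_{\RR^E}|D_ep|\le\frac{8N\kappa}s .
\]
We apply Lemma~\ref{lem:coupling} conditionally on $\calD$ to define $U$ on the free cells, and we use new independent uniform variables on the other cells. Given $\calD$, the matrix $U$ is uniform, so it is independent of $\calD$. There are at most $n+d+K_s$ cells that are not free, and each of them contributes $O(1)$ to the norm in (b). Together with \eqref{eq:GY}, this proves (b).
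\end{proof}

\subsection{Linearizing the Fair Share}

For $a\ge0$ and $b>0$, let $H(a,b)=a\log(a/b)-a+b\ge0$, with $H(0,b)=b$. For matrices we apply $H$ entrywise.

\begin{lemma}\label{lem:entropy}
Suppose that $\beta\le1/4$ and $s\ge70$, and let $G$ be a certificate for $x$. Then
\[
\|H(x,F)\|_1\le\|H(x,G)\|_1\le5K_s+10N/s\qquad\text{and}\qquad K_s\le2|\{e:F_e<s\}|+2N/s .
\]
\end{lemma}

\begin{proof}
The matrix $\log(F/G)$ has the form $\nabla\chi$, and $x$ and $F$ have the same marginals. Hence $\langle x,\log(F/G)\rangle=\langle F,\log(F/G)\rangle$. This gives the Pythagorean identity \cite{Csi}
\[
\|H(x,G)\|_1-\|H(x,F)\|_1=\|H(F,G)\|_1\ge0 .
\]
If $x_e\ge1$, then $H(x_e,G_e)\le(G_e-x_e)^2/G_e\le5/(1+x_e)$, because $|G_e-x_e|\le3/4$. If $x_e=0$, then $H(x_e,G_e)=G_e\le1$. Summing over the cells proves the first claim.

A small cell with $F_e\ge s$ satisfies $H(x_e,F_e)\ge H(F_e/2,F_e)\ge s/7$. Therefore
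\[
\frac s7\big(K_s-|\{e:F_e<s\}|\big)\le5K_s+\frac{10N}s ,
\]
and the second claim follows from $s\ge70$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon=1/k+\beta+\rho_s+(1+\kappa)/s$. We show that $\EE\,\Lambda=O(\sqrt\varepsilon)$. Since $\Lambda\le1$, we may assume that $\varepsilon\le1/70$. Then Lemma~\ref{lem:entropy} applies and gives $\EE K_s=O(N\varepsilon)$. Take $G$, $\calD$ and $U$ from Lemma~\ref{lem:errors}.

We define conductances that depend only on $\calD$. Given $\calD$, the marginals are fixed. Moreover, by \eqref{eq:round} and Lemma~\ref{lem:errors}(a), the matrix $G$ lies in a compact box of positive matrices. The fair share is a continuous function of $G$, so $\|\log(F/G)\|_\infty$ has a finite maximum $B$ over this box. Let $w_e=x_e$ when $x_e\ge1$, and let $w_e=1/(1+B)$ when $x_e=0$. Then $w$ is independent of $U$.

Let $\zeta=F-x-w\log(F/G)$. The matrix $w\log(F/G)$ is a potential flow and $F-x$ has zero marginals, so $F-x=\Pi_w\zeta$. By the definition of $H$,
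\[
F-x-x\log(F/G)=G-x+H(x,F)-H(x,G).
\]
The left-hand side differs from $\zeta$ only in the cells with $x_e=0$, and by at most one in each of them. Lemma~\ref{lem:entropy} then gives $\EE\|\zeta-(G-x)\|_1=O(N\varepsilon)$. By Lemma~\ref{lem:errors}(b) and $n+d\le2N/k$, the remainder $r=\zeta-U$ satisfies $\EE\|r\|_1=O(N\varepsilon)$. We have
\[
F-x=U-\calE_wU+r-\calE_wr .
\]
Since $|U_e|\le1/2$, in a violating cell one of the last three terms has absolute value at least $1/6$. We count the three cases separately.

Given $w$, Chebyshev's inequality shows that $|(\calE_wU)_e|\ge1/6$ has probability at most $\min\{1,3\sigma_e^2\}$. By Theorem~\ref{thm:network}, the expected number of such cells is $O(N/\sqrt k)$. The number of cells with $|r_e|\ge1/6$ is at most $6\|r\|_1$. Finally, $\calE_wr$ is a potential flow with supply at most $\|r\|_1$. By Lemma~\ref{lem:acyclic} with $X=V$, it has absolute value at least $1/6$ on at most $\sqrt{48N\|r\|_1}+6\|r\|_1$ cells.

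Taking expectations and using Jensen's inequality, we get $\EE\,\Lambda=O(1/\sqrt k+\varepsilon+\sqrt\varepsilon)=O(\sqrt\varepsilon)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that the first two terms in Theorem~\ref{thm:upper} cannot be improved, whichever divisor method is used for the parties.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$ and $q\in[0,1]$, and let $J$ be computed by any divisor method. There are a continuously differentiable density $p$ with compact support, and column marginals for each house size $h$, such that for all large $h$ every cell has fair share at least $\sqrt h$ and
\[
\EE\,\Lambda\ge c\big(1/\sqrt k+\sqrt\beta\big).
\]
\end{theorem}

The density does not depend on $h$. So for $s=\sqrt h$, the third term in Theorem~\ref{thm:upper} tends to zero on these elections. Before the proof, we show that any network can be realized by an election.

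\begin{lemma}\label{lem:realize}
Let $W$ be a non-negative matrix whose support connects $V$, let $q\in[0,1]$, and let $J$ be computed by a divisor method. There are a continuously differentiable density with compact support, and column marginals, such that the following holds for all large $h$. The marginals are admissible, all entries of $F$ and $x$ are at least $\sqrt h$, and for every certificate $G$, every cell with $|(\Pi_W(G-x))_e|\ge2$ violates the fair share.
\end{lemma}

\begin{proof}
In any instance, the mean value theorem gives $G-F=\tilde w\log(G/F)$, with $\tilde w_e$ between $F_e$ and $G_e$. So $G-F$ is a potential flow for $\tilde w$, and it has the same divergence as $G-x$. It follows that
\begin{equation}\label{eq:secant}
F-x=\Pi_{\tilde w}(G-x)\qquad\text{and}\qquad\|G-F\|_\infty\le\|G-x\|_1\le N,
\end{equation}
where the inequality uses Lemma~\ref{lem:acyclic}.

Normalize $W$ to have sum one, and take a positive matrix $W'$ of sum one close to $W$. Let $p$ be supported in a small neighborhood of $\log W'$, and let $\phi$ be a rounding of $h$ times the column sums of $W'$. For a divisor method, $J/h$ tends to $Q/\|Q\|_1$ uniformly as $h\to\infty$. By continuity of the fair share, for large $h$ the matrix $F/h$ is as close to $W'$ as we wish, uniformly over the support of $p$.

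By \eqref{eq:secant}, the same holds for $x/h$ and $\tilde w/h$. By continuity of $\Pi_w$ in $w$, we can therefore ensure that $\|\Pi_{\tilde w}\xi-\Pi_W\xi\|_\infty\le1$ whenever $\|\xi\|_\infty\le1$. The lemma follows from \eqref{eq:secant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:realize} to two choices of $W$. In both cases, Lemma~\ref{lem:errors} with $s=\sqrt h$ shows that for large $h$ the matrix $\xi=G-x$ satisfies
\begin{equation}\label{eq:xi}
\xi=(q-\tfrac12)\one+U+r,\qquad\EE\|r\|_1=O(n+d),\qquad\|\xi\|_\infty\le1 .
\end{equation}
Let $f=\calE_W\xi$. Every cell with $|f_e|\ge3$ violates the fair share.

\medskip\noindent\textbf{The term $1/\sqrt k$.} From here on the argument is symmetric in rows and columns, so suppose that $d=k$. Let $b=\lfloor\sqrt d/40\rfloor$. Let $W$ be equal to one on the first $b$ columns and on the first row, and zero elsewhere. Write $f=W\nabla\psi$.

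For $j\le b$ we have $\sum_i(\psi(i)-\psi(j))=\sum_i\xi_{ij}\in[-n,n]$, so the potentials of these $b$ columns differ by at most two. Hence, in a row $i\ge2$, the numbers $f_{i1},\dots,f_{ib}$ differ by at most two, and they sum to $\sum_j\xi_{ij}$. If $|\sum_j\xi_{ij}|\ge5b$, then all these $b$ cells violate the fair share.

The sum $\sum_jU_{ij}$ has variance $d/12$. By the central limit theorem, for large $d$ it lies in any given interval of length $12b\le0.3\sqrt d$ with probability at most $1/2$. So each row satisfies $|\sum_j(q-\frac12+U_{ij})|\ge6b$ with probability at least $1/2$. The expected number of rows with $|\sum_jr_{ij}|>b$ is $O(n/b)$, which is at most $n/4$ for large $d$. The expected number of violations is therefore at least $b(n/4-1)=\Omega(N/\sqrt k)$.

\medskip\noindent\textbf{The term $\sqrt\beta$.} Let $C_1\ge1$ be a large absolute constant. If $\beta<C_1/k$, then the first construction suffices, so suppose that $\beta\ge C_1/k$. Let $L=\lceil1/\sqrt\beta\rceil$, which is at most $k/4$ for large $k$.

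Take disjoint sets of rows $R_1,\dots,R_L$ of size $\lfloor n/(4L)\rfloor$, and disjoint sets of columns $B_1,\dots,B_L$ of size $\lfloor d/(4L)\rfloor$. Let $R_0$ be the set of remaining rows and $B_{L+1}$ the set of remaining columns. Define $W$ to be $4N$ on $R_{\ell-1}\times B_\ell$ for $1\le\ell\le L+1$, one on $R_\ell\times B_\ell$ for $1\le\ell\le L$, and zero elsewhere. The network is a chain of blocks
\[
R_0,\ B_1,\ R_1,\ B_2,\ \dots,\ B_L,\ R_L,\ B_{L+1}.
\]
Since $\|f\|_\infty\le N$, the potential changes by at most $1/4$ along an edge of conductance $4N$. Thus it varies by at most $1/2$ within each block, and the currents on $R_\ell\times B_\ell$ differ by at most one.

Fix $\ell\in[L]$, and let $X$ be the union of the blocks from $R_0$ to $B_\ell$. Let $\Phi(a)=\sum_{v\in X}\dv a(v)$, which is a linear functional with coefficients in $\{-1,0,1\}$. The only edges of positive conductance that leave $X$ are those of $R_\ell\times B_\ell$, and there are at most $N/(16L^2)$ of them. So if $|\Phi(\xi)|\ge\beta N/4$, then each of these edges satisfies $|f_e|\ge4\beta L^2-1\ge3$.

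The set $X$ contains at least $3n/4$ rows and at most $d/4$ columns, so $\Phi(\one)\ge N/2$. By \eqref{eq:xi}, we have $\EE|\Phi(U+r)|=O(\sqrt N+n+d)=O(N/k)$. If $C_1$ is large enough, Markov's inequality shows that $|\Phi(\xi)|\ge\beta N/4$ with probability at least $1/2$. Summing over $\ell$, the expected number of violations is at least
\[
\frac L2\cdot\frac n{8L}\cdot\frac d{8L}=\Omega(N\sqrt\beta).\qedhere
\]
\end{proof}

The second construction also shows that Theorem~\ref{thm:upper} fails without noise, even for Webster rounding and large cells. Take $L=2$ and $k\ge8$. Let $x$ be an integer matrix with large entries that is nearly proportional to $W$, and let $P=x+\frac13\one$, with the marginals of $x$. Then $x$ is the Webster solution, with certificate $G=P$. Here $\Phi(G-x)\ge N/6$, so by \eqref{eq:secant} all cells of $R_1\times B_1$ and $R_2\times B_2$ violate the fair share. This gives $\Lambda\ge1/128$.

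\section{The Biproportional Parity Mechanism}\label{sec:two}

With two columns there is no room for a long chain of blocks, and the rate is different.

\begin{theorem}\label{thm:two}
Let $d=2$ and $q\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item For every $\kappa$-smooth election and every $s\ge1$, we have $\EE\,\Lambda=O\big(1/\sqrt n+\beta+\rho_s+(1+\kappa)/s\big)$.
\item Let $n$ exceed an absolute constant, let $J$ be computed by any divisor method, and let $\phi=(h/2,h/2)$. There is a continuously differentiable density with compact support such that, for all large even $h$, every cell has fair share at least $\sqrt h$ and $\EE\,\Lambda=\Omega(1/\sqrt n+\beta)$.
\end{enumerate}
\end{theorem}

The term $n+d$ in Lemma~\ref{lem:errors} is too large for this purpose, so we first prove a version of that lemma with one variable per row. Let $\tau(t)=1/(1+\exp(-t))$ and $t_i=\log(P_{i1}/P_{i2})$. The fair share has the form $F_{i1}=J_i\tau(t_i+u')$ for some real $u'$.

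\begin{lemma}\label{lem:two}
Consider a $\kappa$-smooth election with $d=2$, and let $s\ge4$. There are a random real $u$ and independent uniform variables $U_1,\dots,U_n$ on $[-\frac12,\frac12]$ such that the numbers $g_i=J_i\tau(t_i+u)$ satisfy $|g_i-x_{i1}|\le\frac12+\beta$ and
\[
\EE\sum_{i}\Big|g_i-x_{i1}-U_i-(q-\tfrac12)\Big(1-\frac{2x_{i1}}{J_i}\Big)\Big|=O\big(1+\EE K_s+n(1+\kappa)/s\big).
\]
\end{lemma}

\begin{proof}
There is a certificate with $\log(\mu_1/\mu_2)=u$ if and only if, for every row $i$,
\[
t_i+u\in I_i=\left[\log\frac{\delta(x_{i1})}{\delta(x_{i2}+1)},\ \log\frac{\delta(x_{i1}+1)}{\delta(x_{i2})}\right],
\]
where infinite endpoints are allowed. Choose the largest such $u$, which is finite by admissibility. Almost surely there is exactly one row $i_0$ for which $t_{i_0}+u$ is the right endpoint of $I_{i_0}$. Let $G$ be a corresponding certificate, and let $\tau_i=\tau(t_i+u)=G_{i1}/(G_{i1}+G_{i2})$. Then
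\begin{equation}\label{eq:g}
g_i-x_{i1}=(1-\tau_i)(G_{i1}-x_{i1})-\tau_i(G_{i2}-x_{i2}),
\end{equation}
which proves the first claim.

The change of variables from $\theta$ to $(\log Q,t)$ preserves volume, and in these variables $|\partial p/\partial t_i|\le|\partial_{i1}p|+|\partial_{i2}p|$. Call a row free if it is not $i_0$ and has no small cell. Condition on $Q$, $x$, $i_0$, and $t_i$ for the rows that are not free. This determines $u$. The values $t_i+u$ of the free rows then range over the product of their intervals $I_i$, each of length at most $8/s$.

Let $Y_i\in(-\frac12,\frac12)$ be the increasing affine coordinate of $t_i+u$ in $I_i$. As in the proof of Lemma~\ref{lem:errors}, Lemma~\ref{lem:coupling} gives independent uniform variables $U_1,\dots,U_n$ with $\EE\sum_{i\text{ free}}|U_i-Y_i|=O(n\kappa/s)$.

At the two endpoints of $I_i$, row $i$ of $G-x$ equals $(q-1,q)$ and $(q,q-1)$. By \eqref{eq:g}, the values of $g_i-x_{i1}$ there are $\mp\frac12+(q-\frac12)(1-2\tau_i)$, where $\tau_i=x_{i1}/J_i+O(1/s)$. Since $|\tau''|\le\tau'$, the derivative $\tau'$ changes by a factor $1+O(1/s)$ on $I_i$. Therefore, in every free row,
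\[
g_i-x_{i1}=Y_i+(q-\tfrac12)(1-2x_{i1}/J_i)+O(1/s).
\]
There are at most $1+K_s$ other rows, and each contributes $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $Z=\sum_i(g_i-x_{i1})=\sum_i(g_i-F_{i1})$. All the differences $g_i-F_{i1}$ have the sign of $u-u'$, so $\sum_i|g_i-F_{i1}|=|Z|$.

For (a), we may assume that $\beta\le1/4$ and $s\ge70$. A violating row has $|g_i-F_{i1}|\ge1/4$, and so $\Lambda\le4|Z|/n$. By Lemma~\ref{lem:two},
\[
\EE|Z|=O\big(\sqrt n+\beta n+\EE K_s+n(1+\kappa)/s\big).
\]
Lemma~\ref{lem:entropy} gives $\EE K_s=O(n\rho_s+n/s)$, which proves (a).

For (b), let $b=\lfloor(\sqrt n+\beta n)/80\rfloor$. Consider the vote matrix with $b$ \emph{heavy} rows equal to $(1,1)$ and $n-b$ \emph{light} rows equal to $(a,3a)$. We choose $a>0$ small, then a density supported close to the logarithm of this matrix, and then $h$ large. All the $J_i$ grow linearly with $h$ while $|Z|\le n$, so $u-u'$ tends to zero. Also $u'$ is as close to zero as we wish. We can therefore ensure the following.
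\begin{enumerate}[label=(\roman*)]
\item All entries of $F$ and $x$ are at least $\sqrt h$.
\item The ratio $x_{i1}/J_i$ is within $1/n$ of $1/2$ in a heavy row, and within $1/n$ of $1/4$ in a light row.
\item Every heavy row satisfies $|g_i-F_{i1}|\ge|Z|/(2b)$.
\end{enumerate}
To see (iii), write $g_i-F_{i1}=J_i\tau'(t_i+u_i)(u-u')$ with $u_i$ between $u$ and $u'$. The coefficients $J_i\tau'(t_i+u_i)$ are nearly equal in the heavy rows, and their sum over the light rows is negligible in comparison.

By (iii), every heavy row violates the fair share when $|Z|\ge4b$. By (i), (ii) and Lemma~\ref{lem:two} with $s=\sqrt h$, for large $h$ we have
\[
Z=\sum_iU_i+(q-\tfrac12)\frac{n-b}2+r,\qquad\EE|r|=O(1).
\]
Suppose that $q\ge1/2$; the other case is symmetric. For large $n$, the central limit theorem gives $\sum_iU_i\ge\sqrt n/10$ with probability at least $1/3$. Also $|r|\le\sqrt n/20$ with probability at least $11/12$. When both events hold, $Z\ge(\sqrt n+\beta n)/20\ge4b$. Hence $\EE\,\Lambda\ge b/(4n)$, which proves (b).
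\end{proof}

When $h$ is odd, the mechanism in \cite{MV} gives the extra seat to the type with more votes, so $\phi$ is one of two fixed vectors. Passing from one to the other changes each entry of $F$ by at most one. Adding the bounds for the two vectors, with $s-1$ in place of $s\ge2$, shows that part (a) holds for that mechanism as well.

\section{Consequences for the Choice of the Rounding Rule}

When every cell deserves enough seats, our bounds determine the worst-case rate of violations up to absolute constants.

\begin{corollary}\label{cor:rates}
Let $q\in[0,1]$, and let the party marginals be computed by any fixed divisor method.
\begin{enumerate}[label=(\alph*)]
\item Let $k=\min\{n,d\}$ exceed an absolute constant. Over all $\kappa$ and all $\kappa$-smooth elections in which every cell almost surely has fair share at least $(1+\kappa)k$, the supremum of $\EE\,\Lambda$ is
\[
\Theta\big(\sqrt{|q-1/2|}+1/\sqrt k\big).
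\]
\item Let $d=2$ and $\phi_1=\phi_2$, and let $n$ exceed an absolute constant. Over all $\kappa$ and all $\kappa$-smooth elections in which every cell almost surely has fair share at least $(1+\kappa)\sqrt n$, the supremum of $\EE\,\Lambda$ is
\[
\Theta\big(|q-1/2|+1/\sqrt n\big).
\]
\end{enumerate}
For fixed $q$, these suprema tend to zero, as $k\to\infty$ and $n\to\infty$ respectively, if and only if $q=1/2$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $s=(1+\kappa)k$ and Theorem~\ref{thm:two}(a) with $s=(1+\kappa)\sqrt n$. The elections in Theorems~\ref{thm:lower} and~\ref{thm:two}(b) belong to these classes when $h$ is large.
\end{proof}

The negative result of \cite{MV} applies to every rounding rule, whereas Corollary~\ref{cor:rates} singles out Webster rounding among the stationary ones. The corollary also separates the two levels of proportionality. The method used for the parties has no effect on the order of the rate. A legislature may therefore use Jefferson's method between parties and keep the guarantee, provided that it uses Webster rounding inside the table.

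Some questions remain. We have not determined the rate for all tables with $k<k_0$, such as those with three types, nor the optimal dependence on $s$ and $\kappa$. Our constants are not optimized, so the bounds give orders of magnitude and are not numerical estimates for an existing parliament.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We use the Rosenblatt transform \cite{Ros}. Let $\varrho_i$ be the density of $(Y_1,\dots,Y_i)$, with $\varrho_0=1$, and define
\[
U_i=-\frac12+\int_{-1/2}^{Y_i}\frac{\varrho_i(Y_1,\dots,Y_{i-1},t)}{\varrho_{i-1}(Y_1,\dots,Y_{i-1})}\,dt .
\]
Given $Y_1,\dots,Y_{i-1}$, the variable $U_i$ is uniform on $(-\frac12,\frac12)$. Hence $U$ is uniform on the cube. Replacing the integrand by one gives $Y_i$, so
\[
\EE|U_i-Y_i|\le\int|\varrho_i-\varrho_{i-1}|,
\]
where the integral is over the first $i$ coordinates.

Let $\bar\varrho$ be the average of $\varrho$ over the $i$-th coordinate. Integrating $\varrho-\bar\varrho$ over the coordinates after the $i$-th gives $\varrho_i-\varrho_{i-1}$, so the last integral is at most $\int|\varrho-\bar\varrho|$. On each line in the $i$-th direction, $\varrho$ differs from its average by at most the integral of $|\partial_i\varrho|$ along that line. Therefore $\EE|U_i-Y_i|\le\int|\partial_i\varrho|$, and summing over $i$ proves the lemma.
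\end{proof}

\end{document}
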